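\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{A Sharp Oracle Inequality for Adaptive Winsorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Winsorizing an importance sampling estimator lowers its variance and introduces bias. Orenstein showed that the best trade-off on a finite grid of thresholds is attainable within a factor $2+\sqrt5$, with a probability that depends on the size of the grid and on a third-moment ratio. This paper constructs an estimator that competes with all thresholds at once, for every distribution with a mean. With probability $1-\delta$, its error is at most $1+o(1)$ times the best value of the bias plus $\sqrt{2\log(1/\delta)}+\sqrt{2\log((\log n)/\delta)}$ standard errors. Neither this multiplier nor the coefficient of the bias can be improved by any estimator.
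\end{abstract}

\maketitle

\section{Introduction}

Suppose $\theta=\int f(x)p(x)dx$ is to be estimated from independent draws $X_1,\ldots,X_n$ with a density $q$ that is positive wherever $fp\neq0$. Importance sampling averages the terms $Y_i=f(X_i)p(X_i)/q(X_i)$. These are independent copies of a random variable $Y$ with mean $\theta$, and often nothing more can be said about them. A standard remedy for their heavy tails is to replace $Y$ by
\[
Y^M=\max(-M,\min(Y,M))
\]
for some $M\ge0$ (see \cite{Ion}). The effect of this choice is described by
\[
\theta_M=\E[Y^M],\qquad b(M)=\sup_{u\ge M}|\theta_u-\theta|,\qquad \sigma_M^2=\mathbb{V}[Y^M].
\]
Here $b$ is the least non-increasing bound on the bias over $[0,\infty)$. It equals the bias when $Y$ stochastically dominates $-Y$, or the reverse.

Orenstein \cite{Ore} used Lepskii's method \cite{Lep} to select a level $M_*$ from a finite set $\Lambda$. Write $\overline{Y^M}$ and $\hat\sigma_M$ for the sample mean and standard deviation of the $Y_i^M$ (both with divisor $n$), and assume $\E|Y^M-\theta_M|^3\le K\sigma_M^3$ on $\Lambda$. The main theorem of \cite{Ore} states that
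\begin{equation}\label{eq:old}
|\overline{Y^{M_*}}-\theta|\le(2+\sqrt5)\min_{M\in\Lambda}\Big\{b(M)+t\frac{\hat\sigma_M}{\sqrt n}\Big\}
\end{equation}
outside an event of probability at most
\begin{equation}\label{eq:oldprob}
2|\Lambda|\Big(1-\Phi\Big(t\sqrt{\tfrac{n}{n+t^2}}\Big)+\frac{25K}{\sqrt n}\Big),
\end{equation}
where $\Phi$ is the normal distribution function. The bound \eqref{eq:oldprob} never falls below $n^{-1/2}$, and it is void for fine grids or large $K$. The following consequence of Theorems \ref{thm:main} and \ref{thm:lower} removes both $K$ and the grid, and identifies the best possible constants.

\begin{theorem}\label{thm:intro}
Let $\delta=\delta_n\in(0,1/2]$ satisfy $\log(1/\delta)=o(n)$, and set
\[
\kappa_*=\sqrt{2\log\frac1\delta}+\sqrt{2\log\frac{\log n}{\delta}}.
\]
(i) There are an explicit estimator $\hat\theta$, an integer $n_0$ and a sequence $\varepsilon_n\to0$ such that, for all $n\ge n_0$ and every law with a finite mean, with probability at least $1-\delta$,
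\[
|\hat\theta-\theta|\le(1+\varepsilon_n)\inf_{M\ge0}\Big\{b(M)+\kappa_*\frac{\sigma_M}{\sqrt n}\Big\}.
\]
(ii) For each $\rho\in(0,1)$ and all large $n$, no estimator has this property with the right-hand side replaced by $\inf_{M\ge0}\{Bb(M)+\rho\kappa_*\sigma_M/\sqrt n\}$, however large $B$ is.
\end{theorem}

Intuitively, a sample of size $n$ can distinguish only about $\log n$ winsorization levels. The second term of $\kappa_*$ guards against a false signal at any of them. The first pays for missing a true signal at the single level that matters. The theorem departs from \eqref{eq:old} in two ways: it uses $\sigma_M$ rather than $\hat\sigma_M$, and $\hat\theta$ need not be one of the averages $\overline{Y^M}$. The Supplementary Material shows that both changes are forced once $K$ is dropped, and that the coefficient of $b(M)$ cannot be less than one. When $K$ is available, Corollary \ref{cor:K} restores $\hat\sigma_M$.

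Two lines of work are closest. Lepskii's method has been developed for general families of estimators, for instance in \cite{SSK}, under the assumption that valid confidence intervals are given. In the present setting no such intervals have width proportional to $\sigma_M/\sqrt n$ (Example \ref{ex:zero}).

In robust mean estimation, \cite{Cat} and \cite{LV} obtain the sharp sub-Gaussian constant for known and unknown variance, \cite{OOR} analyzes the trimmed mean under low moments, and \cite{vPZ} finds exact exponents over known moment classes. For every law with a mean, \cite{DLSV} shows that median-of-means attains, up to a constant, the bias plus $\sqrt{\log(1/\delta)}$ standard errors at one level, the one that trims a mass of order $\log(1/\delta)/n$. These bounds do not compete with lower levels, which can be better by a power of $n$ when the two tails partly cancel (Section \ref{sec:examples}). Faster rates are known under exact symmetry \cite{GLP}, which is not assumed here. The results are complementary: if the only benchmark is the variance of $Y$, then \cite{LV} has the smaller multiplier $\sqrt{2\log(1/\delta)}$, and part (ii) shows that this multiplier is out of reach against all levels.

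\section{Theoretical Results}\label{sec:theory}

The estimator tests, at each level, whether a candidate value is too low or too high. Fix parameters $1\le s\le t$ and a non-empty countable set $\Lambda\subset[0,\infty)$, and put
\[
\eta=\frac{s+t}{\sqrt n},\qquad a=\frac st,\qquad v=\frac{st+s^2/2}{\log(1+a)}.
\]
The polynomial $Q(x)=1+ax+a(a+1)x^2/2$ is positive on $\R$. Let $G=Q^{-1/a}$ and
\[
\psi(x)=\sign(x)\big(1-G(\min(|x|,1))\big),\qquad
z_{M,\lambda,\mu}(y)=\max\big(-1,\min(\lambda(y^M-\mu),1)\big).
\]
Call $\mu\in(-M,M)$ \emph{too low at level $M$} if, for some $\lambda>0$, the function $z=z_{M,\lambda,\mu}$ satisfies
\begin{equation}\label{eq:test}
\sum_{i=1}^n\log\big(1+\psi(z(Y_i))\big)>\frac{t^2}2
\qquad\text{and}\qquad
\sum_{i=1}^nz(Y_i)^2<v.
\end{equation}
Let $L_M$ be the supremum of these values of $\mu$, with $L_M=-M$ if there are none. Let $-U_M$ be the same statistic computed from $-Y_1,\ldots,-Y_n$. The estimator is
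\begin{equation}\label{eq:est}
\hat\theta=\sup_{M\in\Lambda}\min\Big\{L_M,\ \inf_{M'\in\Lambda,\,M'\ge M}U_{M'}\Big\}.
\end{equation}
The conditions \eqref{eq:test} are open in $(\lambda,\mu)$, so rational pairs suffice to compute $L_M$, and $\hat\theta$ is measurable. It is finite, since $L_M$ and $-U_M$ lie between $-M$ and $\max_i|Y_i|$.

Comparing an influence function with the logarithm of a quadratic is an idea of Catoni \cite{Cat} (see also \cite{vPZ}), and fixing a scale through a clipped sum of squares follows \cite{LV}. The rule \eqref{eq:est} is an elementary comparison of intervals in the spirit of \cite{Lep,GN}, for which no novelty is claimed. The work lies in the analysis of \eqref{eq:test}, which starts with three properties of $\psi$. Throughout, $\|\cdot\|$ is the $L^2$ norm under the sampling law, and $C$ denotes absolute constants.

\begin{proposition}\label{prop:psi}
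The function $\psi$ is odd and non-decreasing, and:
\begin{itemize}
\item[(i)] $|\log(1+\psi(x))|\le2\min(|x|,1)$ for all $x$;
\item[(ii)] on $[0,\infty)$ the right derivative $\psi'$ is non-increasing, and $0\le1-\psi'(x)\le\min(x,1)$;
\item[(iii)] $(1+\psi(x))^{-a}\le Q(-x)$ for all $x$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $g(x)=-G'(x)=(1+(a+1)x)Q(x)^{-(a+1)/a}$. It is positive for $x\ge0$, so $\psi$ is non-decreasing. For $0\le x\le1$,
\[
0\le\log(1+\psi(x))\le-\log(1-\psi(x))=a^{-1}\log Q(x)\le2x,
\]
which gives (i).

For (ii), only $0\le x<1$ needs attention. There $\psi'=g$, and
\[
-(\log g)'(x)=\frac{(a+1)(a+2)\,x\,(1+(a+1)x/2)}{(1+(a+1)x)\,Q(x)}\ge0.
\]
The numerator times $1-x$ is at most $(a+1)(a+2)x$. With $c=a(a+1)\in[0,2]$, the denominator exceeds $(a+1)(a+2)x$ by at least $1-(1+c)x+\frac32cx^2$. This expression is affine in $c$ and non-negative at $c=0$ and $c=2$. Hence $-(\log g)'\le1/(1-x)$, and $g(0)=1$ yields $1-x\le g(x)\le1$.

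For (iii), first note that $g(x)\ge g(-x)$ for $x\ge0$. This is clear if $(a+1)x\ge1$. Otherwise, by convexity of $\artanh$ on $[0,1)$,
\[
\frac12\log\frac{g(x)}{g(-x)}=\artanh((a+1)x)-\frac{a+1}a\artanh\frac{ax}{1+cx^2/2}\ge0.
\]
Integrating $g(x)\ge g(-x)$ gives $G(x)+G(-x)\le2$. Now (iii) asserts that $1+\psi(x)\ge G(-x)$. For $0\le x\le1$ this is the inequality just proved. It extends to $x>1$ because $G(-x)$ decreases there. For $x\le0$ it reads $G(\min(|x|,1))\ge G(|x|)$, which holds since $G$ decreases on $[0,\infty)$.
\end{proof}

A nonlinear transformation could destroy the cancellation between the two tails that makes $b(M)$ small. The next proposition shows that $\psi$ preserves it. The error term involves the spread of $Y^M$ even when the test is run at a much higher level $M'$.

\begin{proposition}\label{prop:bias}
If $|\mu|\le M\le M'$, $\lambda>0$ and $z=z_{M',\lambda,\mu}$, then
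\[
\big|\lambda^{-1}\E[\psi(z(Y))]-(\theta-\mu)\big|\le b(M)+\|Y^M-\mu\|\,\|z\|.
\]
\end{proposition}

\begin{proof}
Let $w(x)=\psi'(\lambda x)$ for $x\ge0$, and define
\[
T(y)=y^M+\sign(y)\int_M^{M'}w(u-|\mu|)\,\I_{[|y|>u]}\,du.
\]
For $h\in(0,1)$, the set $\{u\in[M,M']:w(u-|\mu|)>h\}$ is an interval with endpoints $M$ and some $u_h\in[M,M']$, where $u_h=M$ if the set is empty. By Fubini's theorem $T(y)=\int_0^1y^{u_h}dh$, the superscript denoting winsorization. Hence $|\E[T(Y)]-\theta|\le b(M)$.

Put $\Delta(y)=T(y)-\mu-\lambda^{-1}\psi(z(y))$. If $|y|\le M$, then $|\Delta(y)|=\int_0^{|y-\mu|}(1-w)$. If $|y|>M$, write $\epsilon=\sign(y)$ and $m=\min(|y|,M')$. Then
\[
\epsilon\Delta(y)=M-\epsilon\mu+\int_{M-|\mu|}^{m-|\mu|}w-\int_0^{m-\epsilon\mu}w=\int_D(1-w),
\]
where $D=[0,m-\epsilon\mu]\setminus[M-|\mu|,m-|\mu|]$ has length $M-\epsilon\mu$. In both cases $|\Delta(y)|$ is the integral of $1-w$ over a subset of $[0,|y^{M'}-\mu|]$ of length $|y^M-\mu|$. On this range $1-w\le|z(y)|$, by Proposition \ref{prop:psi}(ii). Thus $|\Delta(y)|\le|y^M-\mu|\,|z(y)|$, and Cauchy--Schwarz finishes the proof.
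\end{proof}

It remains to control all the tests at once. Let $\mathcal Z$ be the class of functions
\[
y\mapsto\max(-h_-,\min(\lambda(y-\mu),h_+)),\qquad\lambda>0,\quad\mu\in\R,\quad h_\pm\in[0,1].
\]
It contains $z_{M,\lambda,\mu}$ whenever $|\mu|<M$, and it is closed under multiplication by constants in $(0,1]$. An envelope of a family is a function that dominates the absolute value of each member. Envelopes of families localized in $L^2$ are a standard tool \cite{GK}; here they count the levels that are effectively different.

\begin{proposition}\label{prop:env}
(i) The family $\{z^2:z\in\mathcal Z,\ \|z\|\le\eta\}$ has an envelope $F\le1$ with $\|F\|^2\le4\eta^2$.

(ii) For each $M\ge0$, the half-line $[M,\infty)$ can be split into at most $C\log(e+n\P[|Y|>M])$ sets $S$ such that each family
\[
\{z=z_{M',\lambda,\mu}:M'\in S,\ \lambda>0,\ |\mu|<M',\ \|z\|\le\eta\}
\]
has an envelope $F\le1$ with $\|F\|^2\le22\eta^2$.
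\end{proposition}

\begin{proof}
(i) Let $\pi(y)=\min(\P[Y\ge y],\P[Y\le y])$, so that $\P[\pi(Y)\le x]\le2x$. Since $z$ is non-decreasing, $z(y)^2\pi(y)\le\eta^2$. Thus $F=\min(1,\eta^2/\pi)$ is an envelope, and $\|F\|^2=\int_0^12x\,\P[F(Y)>x]dx\le4\eta^2$.

(ii) Consider the monotone functions
\[
p_+(u)=\P[Y>u],\qquad p_-(u)=\P[Y<-u],\qquad p_0(u)=\P[|Y|\le u],
\]
and split $[M,\infty)$ according to the values of the three integers $\lceil\log_2\max(1,np_\bullet(u))\rceil$. Let $k=n\P[|Y|>M]$. The first two integers take at most $C\log(e+k)$ values. The third takes at most two values if $k<n/2$, and at most $2+\log_2n\le3+\log_2k$ otherwise. By monotonicity, the number of sets is at most the sum of these three counts.

Fix one set $S$, and let $\underline p_\bullet$ and $\overline p_\bullet$ be the infimum and supremum of $p_\bullet$ on it. Then $\overline p_\bullet\le\max(2\underline p_\bullet,1/n)$. Since $\eta^2\ge1/n$, the numbers $c_\bullet=\min(1,\eta^2/\underline p_\bullet)$ satisfy $c_\bullet\overline p_\bullet\le2\eta^2$. Put $\alpha=\inf S$, $I=[-\alpha,\alpha]$ and $J=\bigcup_{u\in S}[-u,u]$. The sets $(\alpha,\infty)$, $(-\infty,-\alpha)$, $J$ and $I$ have probabilities $\overline p_+$, $\overline p_-$, $\overline p_0$ and $\underline p_0$, respectively.

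Take $z=z_{M',\lambda,\mu}$ in the family and $y>\alpha$. If $z(y)\ge0$, then $z\ge z(y)$ on $(M',\infty)$, so $z(y)^2\le c_+$. If $z(y)<0$, then $y<\mu<M'$, so $y\in J$. In this case $z\le z(y)$ on $I$, so $z(y)^2\le c_0$. The case $y<-\alpha$ is symmetric. Hence, outside $I$,
\[
z(y)^2\le c_+\I_{[y>\alpha]}+c_-\I_{[y<-\alpha]}+c_0\I_{[y\in J]},
\]
and the right-hand side has expectation at most $6\eta^2$.

On $I$, use the envelope $1$ if $\underline p_0\le2\eta^2$. Otherwise let $m\in I$ be a median of $Y$ given $Y\in I$. Monotonicity of $z$ gives $|z(m)|\le c$, where $c=\eta(2/\underline p_0)^{1/2}<1$. So $z(m)=\lambda(m-\mu)$, and on $I$ the function $|z|$ is within $c$ of $e_\lambda(y)=\min(1,\lambda|y-m|)$. It follows that $\|e_\lambda\I_I\|\le(1+\sqrt2)\eta$ for every $\lambda$ occurring in the family. As $e_\lambda$ increases with $\lambda$, the supremum of these functions obeys the same bound. Adding $c$ to it gives an envelope on $I$ of norm at most $(1+2\sqrt2)\eta\le4\eta$. Combine the two regions and truncate at $1$.
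\end{proof}

Three published results on empirical processes are needed next.

\begin{theorem}\label{thm:quoted}
Let $\mathcal H$ be a countable family of measurable functions with $\sup_h\|h\|\le\tau$, where $\tau>0$, and let $Z=\sup_h\sum_{i=1}^n(h(Y_i)-\E[h(Y)])$. In (a) and (b), assume that $\mathcal H$ is VC-subgraph of index at most $d$, with a bounded envelope $H$ of positive norm. The constant $C_d$ depends only on $d$.
\begin{itemize}
\item[(a)] \cite[Theorem 2.6.7]{vdVW} For $0<\epsilon<1$, $\mathcal H$ is covered by at most $(C_d/\epsilon)^{C_d}$ balls of radius $\epsilon\|H\|$.
\item[(b)] \cite[Corollary 5.1]{CCK} If $\tau\le\|H\|$ and $\ell=\log(C_d\|H\|/\tau)$, then $\E[Z]\le C_d(\tau\sqrt{n\ell}+\ell\sup H)$.
\item[(c)] \cite{Bou} If $|h-\E[h(Y)]|\le1$ for all $h$, then $\log\E[e^{u(Z-\E Z)}]\le(n\tau^2+2\E[Z])(e^u-u-1)$ for $u\ge0$.
\end{itemize}
\end{theorem}

They yield a uniform Chernoff bound with no loss in the exponent. The change of measure within cells is borrowed from work on minimax regret \cite{OH,GM}.

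\begin{proposition}\label{prop:unif}
Let $\mathcal F$ be a countable VC-subgraph family of index at most $d$, with an envelope $F\le2$ such that $n\|F\|^2\le V$, where $V\ge2$. For some $B_d$ depending only on $d$, and all $x>0$,
\[
\P\Big[\exists f\in\mathcal F:\ \sum_{i=1}^nf(Y_i)-n\E[e^{f(Y)}-1]\ge x\Big]\le V^{B_d}e^{-x}.
\]
\end{proposition}

\begin{proof}
Assume $\|F\|>0$, the other case being trivial, and let $C_d$ vary from line to line. By (a), $\mathcal F$ splits into at most $V^{C_d}$ cells of diameter at most $n^{-1/2}$. Fix a cell and a member $f_0$ of it. Let $\tilde\E$ refer to independent sampling from the law with density $e^{f_0}/\E[e^{f_0}]\le e^4$ relative to the law of $Y$. For $f$ in the cell put $h=f-f_0$, and let $Z=\sup_h\sum_i(h(Y_i)-\tilde\E[h])$. By $\log u\le u-1$ and Jensen's inequality,
\[
\exp\Big(\sum_if(Y_i)-n\E[e^f-1]\Big)
\le\prod_i\frac{e^{f_0(Y_i)}}{\E[e^{f_0}]}\prod_i\frac{e^{h(Y_i)}}{\tilde\E[e^h]}
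\le e^Z\prod_i\frac{e^{f_0(Y_i)}}{\E[e^{f_0}]}.
\]
The right-hand side does not depend on $f$ and has expectation $\tilde\E[e^Z]$.

Under the new law, apply (b) with $\tau=e^2/\sqrt n$ and $H=2F+\tau$. The norm of $H$ is at most $(2\sqrt V+1)\tau$, so $\tilde\E[Z]\le C_d\log V$. Then (c), applied to the functions $h/8$ with $u=8$, gives $\tilde\E[e^Z]\le V^{C_d}$. Markov's inequality and a sum over the cells complete the proof.
\end{proof}

The finite-sample form of the main result can now be proved.

\begin{theorem}\label{thm:main}
There is an absolute constant $A$ such that the following holds. Let $Y_1,\ldots,Y_n$ be independent and identically distributed with mean $\theta$. Let $1\le s\le t$ satisfy $\eta=(s+t)/\sqrt n<1/2$, and set
\[
r(M)=\frac{1+2\eta}{1-2\eta}\Big\{b(M)+(s+t)\frac{\sigma_M}{\sqrt n}\Big\},\qquad
N(M)=\min\big\{|\Lambda|,\log(e+n\P[|Y|>M])\big\}.
\]
For every $M\in\Lambda$, the estimator \eqref{eq:est} satisfies
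\begin{equation}\label{eq:local}
\P\big[|\hat\theta-\theta|>r(M)\big]\le At^A\big(e^{-s^2/2}+N(M)e^{-t^2/2}\big).
\end{equation}
In particular, with $N=\min\{|\Lambda|,\log(e+n)\}$,
\begin{equation}\label{eq:global}
\P\Big[|\hat\theta-\theta|>\inf_{M\in\Lambda}r(M)\Big]\le At^A\big(e^{-s^2/2}+Ne^{-t^2/2}\big).
\end{equation}
If $\Lambda$ is the set of non-negative rationals, the infimum may be taken over all $M\ge0$. If in addition $Y\ge0$ or $Y\le0$, then \eqref{eq:global} holds with $N=1$.
\end{theorem}

\begin{proof}
Fix $M\in\Lambda$, and write $b=b(M)$, $\sigma=\sigma_M$, $r=r(M)$ and $\xi=\log(1+a)$. By \cite[Lemmas 2.6.15 and 2.6.18]{vdVW}, finite-dimensional spaces of functions are VC-subgraph, and this property is preserved by pairwise maxima and minima, monotone maps and the addition of a fixed function, with an index bounded in terms of the original ones. Since $z^2=\max(z_+^2,z_-^2)$, the classes $\{-\xi z^2\}$ and $\{\log(1+\psi(z))\}$, $z\in\mathcal Z$, therefore have index bounded by an absolute constant.

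\medskip
\emph{Step 1: $L_M$ is not too small.} Take $d>\eta\sigma/\sqrt{1-\eta^2}$ and $\mu=\theta_M-d<M$. If $\mu\le-M$, then $L_M\ge\mu$ by definition. Otherwise let
\[
\lambda=\frac{t}{\sqrt{n(\sigma^2+d^2)}},\qquad W=\lambda(Y^M-\mu),\qquad z=z_{M,\lambda,\mu}.
\]
Then $n\E[W^2]=t^2$, $n\E[W]\ge t(s+t)$ and $\psi(z(Y))=\psi(W)$. By Markov's inequality and Proposition \ref{prop:psi}(iii), the first condition in \eqref{eq:test} fails with probability at most
\[
e^{at^2/2}\big(\E[Q(-W)]\big)^n\le\exp\Big(\frac{at^2}2-at(s+t)+\frac{a(a+1)t^2}2\Big)=e^{-s^2/2}.
\]
By convexity, $e^{\xi z(Y)^2}\le1+az(Y)^2\le1+aW^2$. So the second condition fails with probability at most $e^{-\xi v+at^2}=e^{-s^2/2}$. Thus $\P[L_M<\mu]\le2e^{-s^2/2}$. Letting $d$ decrease to $\eta\sigma/\sqrt{1-\eta^2}$ shows that, outside an event of probability at most $2e^{-s^2/2}$,
\begin{equation}\label{eq:step1}
L_M\ge\theta-b-\eta\sigma/\sqrt{1-\eta^2}\ge\theta-r.
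\end{equation}

\medskip
\emph{Step 2: only functions of small norm pass the test.} Let $\mathcal Z_0$ be the countable family of all $z_{M',\lambda,\mu}$ with $M'\in\Lambda$, $M'\ge M$, and rational $\lambda>0$ and $\mu\in(-M',M')$. Suppose some $z\in\mathcal Z_0$ has $\sum_iz(Y_i)^2<v$ and $\|z\|>\eta$. Put $\tilde z=\eta z/\|z\|\in\mathcal Z$ and $f=-\xi\tilde z^2$. By concavity, $1-e^f\ge(1-e^{-\xi})\tilde z^2=s\tilde z^2/(s+t)$. Hence
\[
\sum_if(Y_i)-n\E[e^f-1]\ge-\xi v+s(s+t)=\frac{s^2}2.
\]
By Propositions \ref{prop:env}(i) and \ref{prop:unif}, with $V=16t^2$, this happens with probability at most $Ct^Ce^{-s^2/2}$.

\medskip
\emph{Step 3: no $L_{M'}$ with $M'\ge M$ is too large.} At most $CN(M)$ of the sets in Proposition \ref{prop:env}(ii) meet $\Lambda$. For each of them, consider the functions $f=\log(1+\psi(z))$, where $z\in\mathcal Z_0$ has its level in that set and $\|z\|\le\eta$. By Proposition \ref{prop:psi}(i) they have envelope $2F$, so Proposition \ref{prop:unif} applies with $V=Ct^2$. Outside an event of probability at most $Ct^CN(M)e^{-t^2/2}$, all these functions satisfy
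\[
\sum_i\log\big(1+\psi(z(Y_i))\big)<n\E[\psi(z(Y))]+\frac{t^2}2.
\]
Exclude this event and the one in Step 2. Then every $z=z_{M',\lambda,\mu}\in\mathcal Z_0$ that satisfies \eqref{eq:test} has $\|z\|\le\eta$ and $\E[\psi(z(Y))]>0$.

The corresponding $\mu$ is at most $\theta+r$. This is clear if $\mu\le\theta_M$. Otherwise put $D=\mu-\theta_M>0$ and $M_1=\max(M,\mu)$. Since $|\theta_M|\le M$, it holds that $|\mu|\le M_1\le M'$ and $M_1-M\le D$. Consequently $\|Y^{M_1}-\mu\|\le\sigma+2D$. Proposition \ref{prop:bias} at level $M_1$, together with $D\le\mu-\theta+b$, gives
\[
\mu-\theta\le b+\eta\sigma+2\eta(\mu-\theta+b),
\]
and so $\mu-\theta\le r$. Since also $-M'\le\theta_{M'}\le\theta+b$, it follows that
\begin{equation}\label{eq:step3}
L_{M'}\le\theta+r\qquad\text{for all }M'\in\Lambda\text{ with }M'\ge M.
\end{equation}

\medskip
\emph{Step 4: combining the levels.} The same steps applied to $-Y$ give $U_M\le\theta+r$ and $U_{M'}\ge\theta-r$ for all $M'\ge M$ in $\Lambda$, with the same probability bounds. By \eqref{eq:step1}, the term indexed by $M$ in \eqref{eq:est} is then at least $\theta-r$. Terms with a smaller index are at most $U_M\le\theta+r$, and the others are at most $\theta+r$ by \eqref{eq:step3}. This proves \eqref{eq:local}. Applying it along a sequence on which $r(M)$ decreases to its infimum proves \eqref{eq:global}. Both $b(M)$ and $\sigma_M$ are $1$-Lipschitz in $M$, so rational and real levels give the same infimum.

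Finally, suppose $Y\ge0$; the case $Y\le0$ is identical with $|Y|$ in place of $Y$. Let $M_0=\inf\{u\ge0:\P[Y>u]\le\eta^2\}$. For $M<M_0$, Minkowski's inequality gives
\[
\eta(\sigma_{M_0}-\sigma_M)\le\eta\int_M^{M_0}\sqrt{\P[Y>u]}\,du\le\int_M^{M_0}\P[Y>u]\,du=b(M)-b(M_0).
\]
So the infimum may be restricted to $M\ge M_0$. There $N(M)\le\log(e+4t^2)$, a factor that is absorbed by enlarging $A$.
\end{proof}

Under the moment condition of \cite{Ore}, the guarantee can be restated with sample standard deviations. The term $25K/\sqrt n$ in \eqref{eq:oldprob} is then replaced by one that is exponentially small in $n/K^2$.

\begin{corollary}\label{cor:K}
Let $\Lambda$ be finite, let $\E|Y^M-\theta_M|^3\le K\sigma_M^3$ on $\Lambda$, and let $1/n\le\gamma<1$. Then \eqref{eq:global} holds with $\sigma_M$ replaced by $\hat\sigma_M/(1-\gamma)$, provided $|\Lambda|\exp(-\lfloor n/2\rfloor\gamma^3/(72K^2))$ is added to its right-hand side.
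\end{corollary}

\begin{proof}
Only levels with $\sigma_M>0$ matter. For such a level, $S=n\hat\sigma_M^2/((n-1)\sigma_M^2)$ is the U-statistic with kernel $W=(Y_1^M-Y_2^M)^2/(2\sigma_M^2)$, where $\E[W]=1$ and $\E[W^{3/2}]\le3K$. As in \cite{Hoe}, $S$ is an average over permutations of means of $m=\lfloor n/2\rfloor$ independent copies of $W$. Jensen's inequality and the bound $e^{-x}\le1-x+x^{3/2}$ for $x\ge0$ give, for $u>0$,
\[
\P[S\le1-\gamma]\le e^{um(1-\gamma)}\big(\E[e^{-uW}]\big)^m\le\exp\big(-m(u\gamma-3Ku^{3/2})\big).
\]
Take $u=\gamma^2/(36K^2)$. Since $S>1-\gamma$ implies $\hat\sigma_M\ge(1-\gamma)\sigma_M$, a union bound over $\Lambda$ finishes the proof.
\end{proof}

The trade-off between $s$, $t$ and $N$ in Theorem \ref{thm:main} is optimal to first order. This is so even on a geometric grid, and for laws where $b(M)$ is the exact bias. The proof hides a signal at one of many scales, as in lower bounds for adaptive testing \cite{Spo}.

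\begin{theorem}\label{thm:lower}
Let $\gamma,\delta\in(0,1/2]$ and $R=\lceil16/\gamma^2\rceil$. For an integer $N\ge1$, put
\[
\kappa_N=\sqrt{2\log(1/\delta)}+\sqrt{2\log(N/\delta)},\qquad\Lambda=\{1,R,\ldots,R^N\},
\]
and assume $R^N\kappa_N^2\le\gamma^2n$. Suppose that, for some $B\ge0$ and $\kappa>0$, an estimator $\tilde\theta$ satisfies
\[
\P\Big[|\tilde\theta-\theta|\le\min_{M\in\Lambda}\Big\{Bb(M)+\kappa\frac{\sigma_M}{\sqrt n}\Big\}\Big]\ge1-\delta
\]
whenever $Y$ has finite support and stochastically dominates $-Y$. Then $\kappa\ge(1-\gamma)^3(\kappa_N-4)$.
\end{theorem}

\begin{proof}
Put $c=\kappa/(1-\gamma)^2$ and assume $c\le\kappa_N$, since otherwise there is nothing to prove. Let $P_0$ place mass $R^{-i}/2$ at each of $\pm R^i$, for $1\le i\le N$, and the remaining mass at $0$. For $1\le j\le N$ and $0\le\alpha\le c$, obtain $P_{j,\alpha}$ from $P_0$ by changing the masses at $\pm R^j$ to $R^{-j}(1\pm h)/2$, where $h=\alpha R^{j/2}/\sqrt n\le\gamma$. All these laws satisfy the dominance condition. The same symbols will denote the laws of the sample.

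Under $P_0$, $\theta=0$, $b(1)=0$ and $\sigma_1\le1$, so $P_0[\tilde\theta>\kappa/\sqrt n]\le\delta$. Under $P_{j,c}$ the mean is $m_j=cR^{j/2}/\sqrt n$. The tails beyond $R^j$ are symmetric, so $b(R^j)=0$, while
\[
\sigma_{R^j}^2\le\sum_{i<j}R^i+R^{2j}\sum_{i\ge j}R^{-i}\le R^j\,\frac{R+1}{R-1}\le\frac{R^j}{(1-\gamma)^2}.
\]
The guaranteed error is thus at most $(1-\gamma)m_j$, and the event $E_j=\{\gamma m_j\le\tilde\theta\le2m_j\}$ has $P_{j,c}[E_j]\ge1-\delta$. Because $\gamma\sqrt R\ge4$, the $E_j$ are disjoint subsets of $\{\tilde\theta>\kappa/\sqrt n\}$. Fix $j$ with $P_0[E_j]\le\delta/N$. By continuity, there is $\alpha\in[0,c]$ with $P_{j,\alpha}[E_j]=1/2$.

Take $\beta\in\{0,c\}$, let $h$ and $h'$ correspond to $\alpha$ and $\beta$, and put $x=|\alpha-\beta|/(1-\gamma)$. The Kullback--Leibler divergence between random signs with means $h$ and $h'$ has second derivative $1/(1-h^2)$ in $h$, so it is at most $(h-h')^2/(2(1-\gamma)^2)$. Also, $|\log((1\pm h)/(1\pm h'))|\le|h-h'|/(1-\gamma)$. Hence, under $P_{j,\alpha}$, the log-likelihood ratio $W=\log(dP_{j,\alpha}/dP_{j,\beta})$ of the sample has mean at most $x^2/2$ and variance at most $x^2$. By Chebyshev's inequality, every event $E$ with $P_{j,\alpha}[E]=1/2$ satisfies
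\[
P_{j,\beta}[E]\ge e^{-x^2/2-2x}\,P_{j,\alpha}\big[E,\ W\le x^2/2+2x\big]\ge\tfrac14e^{-x^2/2-2x}\ge e^{-(x+2)^2/2}.
\]
Applying this to $E_j$ with $\beta=0$, and to its complement with $\beta=c$, yields
\[
\frac{\alpha}{1-\gamma}+2\ge\sqrt{2\log(N/\delta)},\qquad\frac{c-\alpha}{1-\gamma}+2\ge\sqrt{2\log(1/\delta)}.
\]
Adding the two inequalities proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:intro}]
(i) Let $\Lambda$ be the non-negative rationals. With $t_0=\sqrt{2\log((\log n)/\delta)}$, which tends to infinity, choose
\begin{equation}\label{eq:tuning}
s=\sqrt{2\log(1/\delta)}+\sqrt{t_0},\qquad t=t_0+\sqrt{t_0}.
\end{equation}
For large $n$, the right-hand side of \eqref{eq:global} is at most $3A(2t_0)^Ae^{-t_0/2}\delta\le\delta$. Moreover $(s+t)/\kappa_*\to1$ and $\eta\to0$.

(ii) Fix $\gamma\in(0,1/2]$ with $(1-\gamma)^3>\rho$, and take $N=\lfloor\log(\gamma^2n/\kappa_*^2)/\log R\rfloor$. Since $\kappa_*^2=o(n)$, it holds that $1\le N\le\log n$ for large $n$. Hence $\kappa_N\le\kappa_*$, and Theorem \ref{thm:lower} applies. Now $\kappa_*-\kappa_N\le\sqrt{2\log((\log n)/N)}$. This is bounded if $\kappa_*\le n^{1/4}$, and otherwise it is at most $\sqrt{2\log\log n}=o(\kappa_*)$. As $\kappa_*\to\infty$, it follows that $(1-\gamma)^3(\kappa_N-4)>\rho\kappa_*$ for large $n$.
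\end{proof}

\section{Algorithm and Practical Considerations}

The estimator needs only $\Lambda$, $s$ and $t$, and \eqref{eq:tuning} determines the last two from $n$ and $\delta$. For finite $\Lambda$ it is computed in two stages. First, $L_M$ and $U_M$ are found at each level by a search over the two scalars $(\lambda,\mu)$, where each evaluation of \eqref{eq:test} takes $O(n)$ operations. Second, \eqref{eq:est} is evaluated in one pass from the largest level down, keeping a running minimum of the $U_M$. By \eqref{eq:global}, refining the grid beyond $\log(e+n)$ points has no further statistical cost.

There are two limitations. The search over $(\lambda,\mu)$ need not be convex, and no bound on its running time is claimed. Also, the constant $A$ has not been evaluated, so \eqref{eq:oldprob} may be the better numerical bound when $t$, $|\Lambda|$ and $K/\sqrt n$ are all small.

\section{Examples}\label{sec:examples}

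The following comparison is analytic; no simulations are reported. Let $1<\alpha<2$ and $\beta\ge\alpha$, and suppose that, as $u\to\infty$,
\[
\P[|Y|>u]\asymp u^{-\alpha},\qquad\P[Y>u]-\P[Y<-u]=O(u^{-\beta}).
\]
Then $b(M)=O(M^{1-\beta})$ and $\sigma_M\asymp M^{1-\alpha/2}$. For fixed $\delta$, the level $M=(n/\kappa_*^2)^{1/(2\beta-\alpha)}$ in Theorem \ref{thm:intro} gives, with probability at least $1-\delta$,
\[
|\hat\theta-\theta|=O\bigg(\Big(\frac{\log\log n}{n}\Big)^{(\beta-1)/(2\beta-\alpha)}\bigg),
\]
with no knowledge of $\alpha$ or $\beta$.

For positive $Y$ one has $\beta=\alpha$, and the exponent is the familiar $(\alpha-1)/\alpha$. If the sign is known, the last part of Theorem \ref{thm:main} with $s=t$ removes the iterated logarithm.

For signed $Y$, any $\beta>\alpha$ gives a larger exponent, whereas the benchmark of \cite{DLSV} remains of order $n^{-(\alpha-1)/\alpha}$. For instance, a shifted symmetric Pareto variable with $\alpha=3/2$ has $\beta=5/2$, and the exponent improves from $1/3$ to $3/7$.

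In both cases the third-moment ratio at level $M$ is of order $M^{\alpha/2}$. So \eqref{eq:oldprob} is void as soon as the grid contains one level above a constant multiple of $n^{1/\alpha}$, a quantity the user does not know. Theorem \ref{thm:main} places no such restriction on the grid.

\section{Conclusion}

A finite mean is enough to compete with every winsorization level, and the first-order price of doing so is exactly $\kappa_*$ standard errors. Several questions remain. The lower bound relies on cancellation between the tails, so it does not determine the best multiplier for variables of known sign. The polynomial factor in \eqref{eq:local} has not been optimized. Finally, an extension to adaptively chosen proposals, where the $Y_i$ are dependent, would be useful.

\section*{Supplementary material}

\subsection*{Counter-examples}

These examples concern guarantees of the form $\inf_M\{Bb(M)+\kappa\sigma_M/\sqrt n\}$ that hold for all laws with probability at least $1-\delta>0$. Estimators are functions of the sample.

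\begin{example}\label{ex:zero}
The law $Y\equiv0$ forces the estimator to vanish on the all-zero sample. If $Y$ is Bernoulli with parameter $p$, this sample has probability $(1-p)^n$, which tends to one as $p\to0$, and it produces the error $p$. Since $b(0)=p$ and $\sigma_0=0$, it is necessary that $B\ge1$. Since $b(1)=0$ and $\hat\sigma_1=0$ on this sample, $\sigma_M$ cannot be replaced by $\hat\sigma_M$. For the same reason, no interval can both cover $\theta_1$ and have length at most $\kappa\sigma_1/\sqrt n$ with probability $1-\delta$ under every law.
\end{example}

\begin{example}
Let $\kappa\ge1$ and $p=1/(9\kappa^2n)$, and let $Y$ equal $0$ with probability $p$ and $1$ otherwise. The level $M=1$ demands an error of at most $1/(3n)$. If the sample contains a zero, every $\overline{Y^M}$ is at most $1-1/n$, and so has error at least $8/(9n)$. This happens with probability $1-(1-p)^n\ge1/(10\kappa^2)$. Hence no rule that merely selects one of the $\overline{Y^M}$ has a failure probability that is exponentially small in $\kappa^2$.
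\end{example}

\begin{example}
The function $b$ must also control the bias between grid points. Take $\Lambda=\{0,1\}$ and a small $p>0$. Compare $Y\equiv-p$ with the mean-zero law on $\{-p,1\}$. If the bias were measured only on $\Lambda$, the bound would be zero for both laws. Yet both produce the sample $(-p,\ldots,-p)$ with probability tending to one as $p\to0$, and their means differ.
\end{example}

\end{document}
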